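\documentclass[reqno,letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Random matrices with limited independence]{Random matrices with limited independence between blocks, and low-degree approximation of resolvents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_N$ be a Hermitian $N\times N$ random matrix whose $\sqrt N$-scaled entries satisfy a Lindeberg-type condition (uniform square integrability is enough). Suppose that the entries are partitioned into blocks of size at most $d_N$, and that any $q_N$ of the blocks are independent. We prove that the empirical spectral distribution concentrates around its mean whenever $d_N=o(N^2)$ and $q_N\to\infty$, however slowly. If either condition fails, there is a counterexample. The earlier theorems of Kemp--Zimmermann and Polaczyk need all the blocks to be mutually independent. When the scaled entries have bounded fourth moments, linear statistics with $C^3_b$ test functions fluctuate by $O(\sqrt{d_N}/N+1/q_N)$, and this order is attained for $N^{3/2}\le d_N\le N^2$. The main tool is a dimension-free inequality comparing the spectrum of a sum of $q$-wise independent, square integrable Hermitian matrices with that of the fully independent sum.
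\end{abstract}

\maketitle

\section{Introduction}

A basic phenomenon of random matrix theory is that the histogram of the eigenvalues of a large random matrix is nearly deterministic. If $X_N$ is a Hermitian $N\times N$ random matrix with eigenvalues $\lambda_1^N\le\cdots\le\lambda_N^N$, its \emph{empirical spectral distribution (ESD)} is
\[ \mu_N=\frac1N\sum_{j=1}^N\delta_{\lambda_j^N}. \]
Writing $\tr=\frac1N\Tr$, its \emph{linear statistics} are the random variables $\int f\,d\mu_N=\tr f(X_N)$. Wigner's theorem \cite{Wi58,AGZ} says that $\mu_N$ converges to the semicircle law when the upper triangular entries of $\sqrt NX_N$ are i.i.d.\ and standardized. For correlated entries there are many possible limits, and there may be none. One can still ask whether $\mu_N$ is close to its mean $\E\mu_N$. This paper is about how much independence that requires.

For independent entries, Guionnet and Zeitouni \cite{GZ00} obtained such results from concentration inequalities for product measures. Kemp and Zimmermann \cite[Theorem 1.1]{KZ14} allowed the entries to form independent blocks of size $o(\log N)$, with arbitrary dependence inside each block. They assumed that the scaled entries are uniformly square integrable, and used log-Sobolev inequalities for Gaussian convolutions. Polaczyk \cite[Theorem 2.5]{Po19} raised the block size to the optimal $o(N^2)$ and weakened the integrability assumption, using Talagrand's convex concentration inequality.

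Both proofs need the joint law of the blocks to be a product measure. A much weaker requirement, familiar from derandomization, is that any $q$ of the blocks be independent. For matrices of $q$-wise independent signs, Soloveychik, Xiang and Tarokh \cite{SXT18} proved approximate semicircle laws. In that setting the first $q$ moments of $\E\mu_N$ are those of a Wigner matrix. With large blocks, even the fourth moment of $\E\mu_N$ can diverge, and there is no reference law to compare with.

We say that a Hermitian random matrix $X$ is of \emph{type $(d,q)$} if $\{(i,j)\colon i\le j\}$ is partitioned into blocks of size at most $d$, in such a way that any $q$ or fewer of the corresponding vectors of entries are mutually independent. The \emph{decoupled version} of $X$ is the matrix $Y$ whose blocks have the same individual laws and are all mutually independent. Our main theorem determines exactly which types force the ESD to concentrate.

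\begin{theorem}\label{t.main}
Let $d_N\ge1$ and $q_N\ge2$ be integers, and let $X_N$ be Hermitian $N\times N$ random matrices with the following properties.
\begin{itemize}
\item[(1)] For every $\epsilon>0$,
\[ \lim_{R\to\infty}\limsup_{N\to\infty}\PP\Big(\frac1N\sum_{i,j}|[X_N]_{ij}|^2\,\mathbf 1_{\{\sqrt N|[X_N]_{ij}|>R\}}>\epsilon\Big)=0. \]
\item[(2)] $X_N$ is of type $(d_N,q_N)$.
\end{itemize}
If $d_N=o(N^2)$ and $q_N\to\infty$, then for every $f\in C_b(\R)$,
\begin{equation}\label{e.main}
\int f\,d\mu_N-\E\Big(\int f\,d\mu_N\Big)\to_{\PP}0,
\end{equation}
and $\E\tr f(X_N)-\E\tr f(Y_N)\to0$, where $Y_N$ is the decoupled version of $X_N$.

Conversely, suppose that $d_N/N^2\not\to0$ or that $q_N\not\to\infty$. Then there are real symmetric $X_N$ satisfying \textup{(2)}, with the entries of $\sqrt NX_N$ uniformly bounded, such that \eqref{e.main} fails for some $f\in C_b(\R)$.
\end{theorem}

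Condition (1) is Polaczyk's. By Markov's inequality it holds if the family $\{N|[X_N]_{ij}|^2\}$ is uniformly integrable. Thus the two theorems cited above are contained in the case $q_N=N^2$ of Theorem \ref{t.main}. The new point is that $q_N$ may grow as slowly as we like, whatever the number and shape of the blocks. We note that the independence hypothesis in \cite{KZ14} is worded for pairs of entries, while its proof uses mutual independence of the blocks. The converse above, with $d_N=1$ and $q_N=2$, shows that the pairwise reading would not suffice.

Theorem \ref{t.main} comes with a rate. Throughout, $C$ and $c$ are positive universal constants which may change from line to line, test functions are real valued, and $\|f\|_{C^3}=\max_{0\le j\le3}\|f^{(j)}\|_\infty$.

\begin{theorem}\label{t.rate}
Let $X$ be an $N\times N$ Hermitian random matrix of type $(d,q)$, $q\ge2$, with $\E|\sqrt NX_{ij}|^4\le1$ for all $i,j$. Then for $f\in C^3_b(\R)$,
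\begin{equation}\label{e.rate}
\E\big|\tr f(X)-\E\tr f(X)\big|\le C\|f\|_{C^3}\Big(\frac{\sqrt d}{N}+\frac1q\Big).
\end{equation}
If $N^{3/2}\le d\le N^2$ and $q\ge 2$, there is a real symmetric $X$ of type $(d,q)$, with $|X_{ij}|\le N^{-1/2}$, for which the left side of \eqref{e.rate} with $f(x)=\cos\pi x$ is at least $c(\sqrt d/N+1/q)$.
\end{theorem}

These two theorems are proved in Section \ref{s.RM}. The usual way to handle a $q$-wise independent law is to approximate the function of interest by a polynomial of low degree, as in \cite{BGP12,DGJSV10}. For scalar sums, the closest result we know is due to Gopalan, Kane and Meka \cite[Lemma 4.1]{GKM18}. It controls the characteristic function of a $q$-wise independent sum in terms of its variance, through the factorization of $e^{it\sum_a\xi_a}$. Matrices have no such factorization, and we need a bound that does not depend on their size. It is supplied by the following theorem, in which the summands may have overlapping supports and need not be bounded.

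\begin{theorem}\label{t.comp}
Let $A$ be a deterministic Hermitian $N\times N$ matrix. Let $\xi_1,\dots,\xi_m$ be centered, square integrable Hermitian random matrices, any $q$ or fewer of which are independent, where $q\ge2$. Put
\[ X=A+\sum_a\xi_a,\qquad \sigma^2=\sum_a\E\tr\xi_a^2, \]
and let $Y$ be formed in the same way from mutually independent copies of the $\xi_a$. Then for every Lipschitz $f$,
\begin{align}
|\E\tr f(X)-\E\tr f(Y)|&\le\Delta,\label{e.comp1}\\
\E|\tr f(X)-\E\tr f(Y)|&\le\Delta+\sqrt{\mathrm{Var}(\tr f(Y))},\label{e.comp2}
\end{align}
with $\Delta=C\|f\|_{\Lip}\,\sigma/\sqrt q$. If $f\in C_b^3(\R)$, both inequalities also hold with $\Delta=C\|f\|_{C^3}\,\sigma^2/q$.
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(1)] By \eqref{e.comp1}, the mean ESDs of $X$ and $Y$ are within $C\sigma/\sqrt q$ in the Wasserstein distance $W_1$. No Lindeberg condition is involved, so this also covers sparse models. For example, it applies with $\sigma^2\le\gamma$ to the adjacency matrix of a graph whose edges appear $q$-wise independently with probability $\gamma/N$.
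\item[(2)] Both values of $\Delta$ are attained up to constants, already for $N=1$. Let $b\in(q,q+4]$ be divisible by $4$, and let $X$ be a sum of $b$ uniform signs conditioned to have product $1$. Then $\sigma^2=b$, $\E\cos(\pi X/2)=1$ and $\E\cos(\pi Y/2)=0$.
\item[(3)] We do not claim that \eqref{e.rate} is sharp for $d<N^{3/2}$. The necessity of $q_N\to\infty$ for small blocks comes from a separate construction, Proposition \ref{p.fixedq}.
\end{itemize}
\end{remark}

We prove Theorem \ref{t.comp} in Section \ref{s.comp} by truncating the Hoeffding expansion of the resolvent of $Y$. The truncation nearly solves the resolvent equation. Its residual is controlled by second moments of functions of low degree, and these are the same for $X$ as for $Y$.

\section{Hermitian Random Matrices with Limited Independence}\label{s.RM}

\subsection{The Efron--Stein Approach to Independent Blocks}

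Write $|B|_2=(\tr B^*B)^{1/2}$. We begin with a standard relative of the Hoffman--Wielandt inequality.

\begin{lemma}\label{l.lip}
If $A,B$ are Hermitian and $g$ is Lipschitz, then
\[ |\tr g(A)-\tr g(B)|\le|g(A)-g(B)|_2\le\|g\|_{\Lip}|A-B|_2. \]
\end{lemma}

\begin{proof}
The first inequality is Cauchy--Schwarz. If $Au=\alpha u$ and $Bv=\beta v$, then $\langle u,(g(A)-g(B))v\rangle=(g(\alpha)-g(\beta))\langle u,v\rangle$ and $\langle u,(A-B)v\rangle=(\alpha-\beta)\langle u,v\rangle$. Sum the squared moduli over orthonormal eigenbases.
\end{proof}

Next we recall the \emph{Hoeffding decomposition}; see \cite[Section 8.3]{OD14}. On a product probability space, let $E_a$ denote integration in the coordinate $a$. Every square integrable function is an orthogonal sum
\begin{equation}\label{e.hoeff}
\psi=\sum_S\psi_S,\qquad \psi_S=\prod_{a\in S}(1-E_a)\prod_{a\notin S}E_a\,\psi,
\end{equation}
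and $\psi_S$ depends only on the coordinates in $S$. The \emph{degree} of $\psi$ is the largest $|S|$ with $\psi_S\neq0$. If for each $a$ the function $\psi^{[a]}$ does not depend on the coordinate $a$, then, in $L^2$ norms,
\begin{equation}\label{e.ES}
\sum_S|S|\,\|\psi_S\|^2=\sum_a\|(1-E_a)\psi\|^2\le\sum_a\|\psi-\psi^{[a]}\|^2.
\end{equation}
The left side dominates the variance of $\psi$; this is the Efron--Stein inequality. All of this applies to matrix valued functions as well.

\begin{lemma}\label{l.indep}
Let $Y$ have mutually independent blocks of size at most $d$, with $\E|\sqrt NY_{ij}|^4\le1$ for all $i,j$. Then $\mathrm{Var}(\tr f(Y))\le C\|f\|_{C^3}^2\,d/N^2$.
\end{lemma}

\begin{proof}
Write $Y=\E Y+\sum_a\xi_a$, where $\xi_a$ is supported on the $a$th block and its mirror image. This support has $n_a\le2d$ positions, and $\sum_an_a=N^2$. The moment assumption gives
\[ \E|\xi_a|_2^2\le\frac{2d}{N^2},\qquad \sum_a\E|\xi_a|_2^4\le\sum_a\frac{16n_a^2}{N^4}\le\frac{32d}{N^2}. \]
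Let $\xi_a'$ be a copy of $\xi_a$ independent of $Y$. Then $\tr f(Y)-\tr f(Y-\xi_a)$ has the same law as
\[ \tr f(Y-\xi_a+\xi_a')-\tr f(Y-\xi_a)=\int_0^1\tr\big(f'(Y-\xi_a+t\xi_a')\,\xi_a'\big)\,dt. \]
By Lemma \ref{l.lip}, this differs from $\tr(f'(Y)\xi_a')$ by at most $\|f''\|_\infty(|\xi_a|_2+|\xi_a'|_2)|\xi_a'|_2$, a quantity with mean square at most $4\|f''\|_\infty^2\E|\xi_a|_2^4$. The supports are disjoint, so Cauchy--Schwarz on each support gives
\[ \sum_a\E|\tr(f'(Y)\xi_a')|^2\le\frac{2d}{N^2}\,\E|f'(Y)|_2^2\le\frac{2d}{N^2}\|f'\|_\infty^2. \]
The lemma now follows from \eqref{e.ES}.
\end{proof}

\subsection{The Proof of Theorem \ref{t.rate}}

Apply Theorem \ref{t.comp} with $A=\E X$ and with the centered blocks as summands. Then $\sigma^2\le1$. The left side of \eqref{e.rate} is at most twice the left side of \eqref{e.comp2}, so \eqref{e.rate} follows from Lemma \ref{l.indep}.

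For the lower bound, let $n$ be the power of $4$ in $(N/4,N]$, and let $m=2^k\ge1$ be the least power of $2$ with $m\ge n^2/d$. Since $N^{3/2}\le d\le N^2$, we have $m\le\sqrt n$ and $m\le2N^2/d$. Let $H$ be the symmetric Sylvester--Hadamard matrix of order $n/m^2$, normalized so that $H^2=I$. For $a\in\mathbb F_2^k$, consider two real symmetric matrices acting on functions on $\mathbb F_2^k$: the translation $T_a$ by $a$, and the orthogonal projection $\Pi_a$ onto the character $x\mapsto(-1)^{a\cdot x}$. The entries of $\Pi_a$ are $\pm1/m$.

Given random variables $\zeta_a\in[-1,1]$ and a map $\omega\colon\mathbb F_2^k\to\mathbb F_2^k$, set
\[ X=\frac12\sum_{a\in\mathbb F_2^k}\zeta_a\,\Pi_{\omega(a)}\otimes T_a\otimes H, \]
padded with zeros to size $N$. The summands have disjoint supports of size $n^2/m\le d$, and $|X_{ij}|\le\frac12n^{-1/2}\le N^{-1/2}$. Hence $X$ is of type $(d,q)$ whenever the $\zeta_a$ are $q$-wise independent.

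First take $\omega(a)=a$, with the $\zeta_a$ i.i.d.\ and uniform on $\{0,1\}$. On the range of $\Pi_a\otimes I\otimes I$, which has dimension $n/m$, the eigenvalues of $X$ are $\pm\zeta_a/2$. Therefore $\tr\cos(\pi X)=1-\frac n{Nm}\sum_a\zeta_a$. Its mean absolute deviation is at least a constant times $m^{-1/2}$, and $m^{-1/2}\ge\sqrt{d/2}/N$.

Let $b$ be the least power of $2$ exceeding $q$, so that $4\le b\le2q$. If $b>m$, then $1/q\le2m^{-1/2}$ and we are done. Otherwise, choose a subspace of $\mathbb F_2^k$ with $b$ elements, and let $\omega$ send each of its cosets to a fixed representative. Let $s$ be a uniform sign. Given $s$, let $(\zeta_a)$ be uniform among the sign vectors with $\prod_{a\in Q}\zeta_a=s$ for every coset $Q$. Any $b-1\ge q$ of these signs are independent.

On the range of $\Pi_{\omega(Q)}\otimes I\otimes I$, the eigenvalues of $X$ have the form $\pm\frac12\sum_{a\in Q}\zeta_a\chi(a)$, where $\chi$ is a character. Since $b\ge4$, the elements of $Q$ sum to zero, so $\prod_{a\in Q}\chi(a)=1$. Consequently
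\[ \exp\Big(\frac{i\pi}2\sum_{a\in Q}\zeta_a\chi(a)\Big)=\prod_{a\in Q}i\zeta_a\chi(a)=s. \]
This accounts for $n/b$ eigenvalues, and the others vanish. Thus $\tr\cos(\pi X)=1+(s-1)n/(Nb)$, whose mean absolute deviation is $n/(Nb)\ge1/(8q)$. The better of the two examples proves the lower bound. \qed

\subsection{Ensembles with a Fixed Order of Independence}

We now show that no fixed $q$ suffices, even when each block is a single entry.

\begin{proposition}\label{p.fixedq}
For each $q\ge2$ there are $M,\kappa>0$ and finitely many functions $f_j\in C_b(\R)$ with the following property. For all large $N$, there is a real symmetric $X_N$ of type $(1,q)$ such that $\sqrt N|[X_N]_{ij}|\le M$ and
\[ \max_j\E|\tr f_j(X_N)-\E\tr f_j(X_N)|\ge\kappa. \]
\end{proposition}

The plan is to imitate the Gaussian Orthogonal Ensemble by a matrix with boundedly many distinct eigenvalues. Put $r=2q$ and $D=4q^2+6q+4$. Let $W=O\,\mathrm{diag}(\lambda)\,O^{\top}$ be a GOE matrix with off-diagonal variance $1/N$, where $O$ is Haar orthogonal and independent of $\lambda\in\R^N$. Write $p_j(\lambda)=\sum_l\lambda_l^j$.

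There is a vector $\lambda'\in\R^N$ with at most $D$ distinct coordinates such that
\begin{equation}\label{e.power}
p_j(\lambda')=p_j(\lambda),\qquad 1\le j\le D.
\end{equation}
Indeed, maximize $p_{D+1}$ on the compact set defined by \eqref{e.power}. At a point with at least $D+1$ distinct coordinates, the map $(p_1,\dots,p_{D+1})$ is a submersion by Vandermonde's formula, so such a point is not a maximizer. To make $\lambda'$ a Borel function of $\lambda$, take the lexicographically least solution of \eqref{e.power} with at most $D$ distinct coordinates. Set $W'=O\,\mathrm{diag}(\lambda')\,O^\top$.

\begin{lemma}\label{l.corner}
Let $\phi$ be a smooth function on symmetric $r\times r$ matrices, bounded together with each of its derivatives. With $[r]$ denoting the upper left $r\times r$ corner,
\[ \E\phi(\sqrt NW'_{[r]})-\E\phi(\sqrt NW_{[r]})=O(N^{-2q-1}), \]
where the implied constant depends on $q$ and $\phi$.
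\end{lemma}

\begin{proof}
Let $g_1,\dots,g_N$ be independent standard normal vectors in $\R^r$, independent of $\lambda$. For $N\ge r$, the matrix $(\sum_lg_lg_l^\top)^{-1/2}(g_1\cdots g_N)$ is distributed as the first $r$ rows of $O$. Hence $W_{[r]}$ has the law of $\Gamma(Z/\sqrt N)$, where
\begin{gather*}
Z=\frac1{\sqrt N}\Big(\sum_l(g_lg_l^\top-I),\ \sum_l\lambda_lg_lg_l^\top\Big),\\
\Gamma(u,v)=(I+u)^{-1/2}v(I+u)^{-1/2}.
\end{gather*}
We regard $Z$ as a vector in $\R^{r(r+1)}$, with the Hilbert--Schmidt norm. Define $Z'$ in the same way from $\lambda'$.

Given $\lambda$, the vector $Z$ is a sum of independent terms and has mean $(0,N^{-1/2}p_1(\lambda)I)$. By the Marcinkiewicz--Zygmund inequality, its conditional central moment of order $D$ is $O((1+p_2(\lambda)/N)^{D/2})$. Since $p_1(\lambda)=\Tr W$ and $p_2(\lambda)/N=\tr W^2$ have bounded moments, $\E|Z|^D=O(1)$. By \eqref{e.power}, the same holds for $Z'$.

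Let $\chi$ be a smooth cutoff, equal to $1$ on the ball of radius $\frac14$ and supported in the ball of radius $\frac12$. Put
\[ \Psi(z)=\chi(z/\sqrt N)\,\phi\big(\sqrt N\,\Gamma(z/\sqrt N)\big). \]
By Markov's inequality, the difference in the lemma equals $\E\Psi(Z')-\E\Psi(Z)+O(N^{-D/2})$. Each derivative of $\Psi$ is bounded uniformly in $N$, and its support has volume $O(N^{r(r+1)/2})$. Integration by parts therefore shows that the Fourier transform satisfies
\begin{equation}\label{e.fourier}
\int|T|^D|\widehat\Psi(T)|\,dT=O(N^{r(r+1)/2}).
\end{equation}

Given $\lambda$, the characteristic function of $Z$ at $T=(T_0,T_1)$ is
\[ \exp\Big(-i\sqrt N\Tr T_0+\sum_l\Tr\ell\Big(\frac{T_0+\lambda_lT_1}{\sqrt N}\Big)\Big),\qquad \ell(x)=-\tfrac12\log(1-2ix). \]
On $\R$, the real part of $\ell$ is nonpositive and $\ell^{(D)}$ is bounded. By \eqref{e.power}, the Taylor polynomial of $\ell$ of degree $D-1$ contributes the same amount to the exponent for $\lambda$ and for $\lambda'$. Since $D$ is even and $p_D(\lambda')=p_D(\lambda)$, the remainder is in both cases
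\[ O\big(|T|^DN^{1-D/2}(1+\tr W^D)\big). \]
The exponential is $1$-Lipschitz on the left half-plane, so the two characteristic functions differ by at most this order. As $\E\tr W^D=O(1)$, Fourier inversion and \eqref{e.fourier} give $\E\Psi(Z')-\E\Psi(Z)=O(N^{r(r+1)/2+1-D/2})$. The exponent equals $-2q-1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p.fixedq}]
Choose nonnegative $1$-Lipschitz functions $f_0,\dots,f_D$ with disjoint supports in $(-2,2)$, and $\delta>0$, such that each $f_j$ has integral greater than $3\delta$ against the semicircle law. Fix an integer $M\ge20/\delta$.

We first round the entries to the finite set $\{j/M\colon j\in\mathbb Z,\ |j|\le M^2\}$. Take a smooth nonnegative partition of unity $(\phi_v)$ on $\R$ indexed by this set. We require that $\phi_v$ vanish outside $(v-\frac1M,v+\frac1M)$, except that $\phi_{\pm M}=1$ on $\pm[M,\infty)$. Independently replace each upper triangular entry $x$ of $\sqrt NW$ by $v$ with probability $\phi_v(x)$, and call the resulting symmetric matrix $\sqrt N\widetilde W$. Define $\widetilde W'$ likewise.

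Rounding moves $x$ by at most $(1+x^2)/M$. Given the spectrum, the second and fourth moments of an entry are symmetric polynomials of degree at most $4$ in the eigenvalues, so they agree for $W$ and $W'$. In both cases $\E(1+x^2)^2\le17$. Markov's inequality then gives
\begin{equation}\label{e.round}
\PP(|\widetilde W-W|_2>\delta)\le\tfrac14,\qquad \PP(|\widetilde W'-W'|_2>\delta)\le\tfrac14.
\end{equation}

The law $\QQ$ of the upper triangular entries of $\sqrt N\widetilde W$ is a product measure, and each factor gives each point a mass bounded below independently of $N$. Let $\rho$ be the density with respect to $\QQ$ of the corresponding law for $\widetilde W'$. Any $q$ entries can be moved into the $r\times r$ corner by permuting indices, which preserves both laws. Apply Lemma \ref{l.corner} to the finitely many products of at most $q$ functions $\phi_v$ of corner entries. It shows that the marginal of $\rho$ on any $q$ or fewer entries is $1+O(N^{-2q-1})$, uniformly. By \eqref{e.hoeff}, $\|\rho_S\|_\infty=O(N^{-2q-1})$ for $1\le|S|\le q$. There are at most $N^{2q}$ such sets $S$, so
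\[ h=\sum_{1\le|S|\le q}\rho_S \]
satisfies $\|h\|_\infty\le\frac12$ for large $N$.

We now cancel these components by mixing, an idea of Alon, Goldreich and Mansour \cite{AGM03}. Let $\sqrt NX_N$ have density $\frac12(\rho+1-h)$ with respect to $\QQ$. This is a probability density with no Hoeffding components of orders $1,\dots,q$, so $X_N$ is of type $(1,q)$. The density is bounded below both by $\frac14$ and by $\frac12\rho$.

By Wigner's theorem, \eqref{e.round} and Lemma \ref{l.lip}, we have $\min_j\tr f_j(\widetilde W)\ge2\delta$ with probability at least $\frac12$ for large $N$. On the other hand, $W'$ has at most $D$ distinct eigenvalues, so $\min_j\tr f_j(W')=0$. Hence $\min_j\tr f_j(\widetilde W')\le\delta$ with probability at least $\frac12$. It follows that, for some $j$,
\[ \PP(\tr f_j(X_N)\ge2\delta)\ge\frac18,\qquad \PP(\tr f_j(X_N)\le\delta)\ge\frac1{4(D+1)}. \]
This proves the proposition with $\kappa=\delta/(8(D+1))$.
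\end{proof}

\subsection{The Proof of Theorem \ref{t.main}}

Suppose that $d_N=o(N^2)$ and $q_N\to\infty$. As in \cite{KZ14,Po19}, we reduce to bounded entries by a cutoff. Let $\widehat X_N$ be obtained from $X_N$ by setting to zero the entries of modulus greater than $R/\sqrt N$. It is still of type $(d_N,q_N)$, and its decoupled version is the corresponding cutoff $\widehat Y_N$ of $Y_N$. The random variable in condition (1) is $t=|X_N-\widehat X_N|_2^2$.

We first check that $Y_N$ also satisfies (1). Write $t=\sum_at_a$ as a sum over blocks, and put $t^*=\sum_a\min(1,t_a)$ and $\beta=\E t^*$. Then $\min(1,t)\le t^*\le t$, and pairwise independence gives $\mathrm{Var}(t^*)\le\beta$. By the Paley--Zygmund inequality,
\[ \PP(t>\beta/2)\ge\frac{\beta}{4(1+\beta)}. \]
Together with Markov's inequality, this shows that (1) is equivalent to $\lim_R\limsup_N\beta=0$. The latter condition involves only the laws of the individual blocks.

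Let $f\in C_c^\infty(\R)$. For fixed $R$, apply Theorem \ref{t.rate} to $\widehat X_N/R$ and $f(R\,\cdot)$, and apply \eqref{e.comp1} to $\widehat X_N$, for which $\sigma\le R$. We obtain
\[ \E|\tr f(\widehat X_N)-\E\tr f(\widehat Y_N)|\to0. \]
By Lemma \ref{l.lip},
\[ \E|\tr f(X_N)-\tr f(\widehat X_N)|\le\E\min\big(2\|f\|_\infty,\|f\|_{\Lip}\sqrt t\,\big). \]
By (1), this tends to $0$ when $N\to\infty$ and then $R\to\infty$. The same is true for $Y_N$. Hence
\begin{equation}\label{e.L1}
\E|\tr f(X_N)-\E\tr f(Y_N)|\to0.
\end{equation}
Since $\tr X_N^2\le R^2+t$, we also have
\[ \E\mu_N(\{|x|>L\})\le\PP(t>1)+(R^2+1)/L^2, \]
and similarly for $Y_N$. So both sequences of mean ESDs are tight, and \eqref{e.L1} extends to all $f\in C_b(\R)$ by uniform approximation on compact sets. This proves the first part of the theorem.

For the converse, suppose first that $d_N\ge\epsilon N^2$ for some $\epsilon>0$ and infinitely many $N$. For large such $N$, use the example of Theorem \ref{t.rate} with $d=\min(d_N,N^2)$ and $q=q_N$. If instead $q_N\le q$ for infinitely many $N$, use Proposition \ref{p.fixedq} for large such $N$; one of the functions $f_j$ then works infinitely often. For all other $N$, put $X_N=0$. In either case the left side of \eqref{e.main} is bounded and does not tend to $0$ in $L^1$, so it does not tend to $0$ in probability. \qed

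\section{Low-Degree Approximation of Resolvents}\label{s.comp}

It remains to prove Theorem \ref{t.comp}. We may assume that each $\xi_a$ takes finitely many values. Indeed, $\xi_a$ is the $L^2$ limit of its conditional expectations on finite sub-$\sigma$-algebras of the one it generates. These are centered and $q$-wise independent, and every quantity in the theorem passes to the limit by Lemma \ref{l.lip}.

Let $\Omega$ be the product of the supports of the $\xi_a$. It carries two measures: the joint law $\PP$ of the $\xi_a$, and the product $\QQ$ of their individual laws. We regard $X$ as a function on $\Omega$; under $\QQ$ it has the law of $Y$. For matrix valued functions on $\Omega$, put
\[ \langle\phi,\psi\rangle=\E_\QQ\tr(\phi^*\psi),\qquad\|\psi\|^2=\langle\psi,\psi\rangle. \]
Hoeffding decompositions are always taken with respect to $\QQ$, and we write $\psi^{(k)}=\sum_{|S|=k}\psi_S$. Limited independence is used only through the identities
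\begin{equation}\label{e.transfer}
\E_\PP\psi=\E_\QQ\psi,\qquad \E_\PP|\psi|_2^2=\|\psi\|^2\qquad\text{if }\deg\psi\le q/2.
\end{equation}

Let $K=\lfloor(q+2)/4\rfloor$, so that $K\ge\max(1,q/5)$ and $2K-1\le q/2$. Our approximation operator is the de la Vall\'ee Poussin mean
\[ \cV\psi=\frac1K\sum_{k=K}^{2K-1}\ \sum_{j\le k}\psi^{(j)}. \]
It multiplies each $\psi^{(j)}$ by a number in $[0,1]$, which is $1$ for $j\le K$ and $0$ for $j\ge2K$. In particular, \eqref{e.transfer} applies to $\cV\psi$. Although $\cV$ is defined using $\QQ$, the next proposition shows that it approximates the trace of the resolvent under $\PP$.

\begin{proposition}\label{p.res}
Let $G(z)=(X-z)^{-1}$. For every real $y\ne0$,
\[ \int_\R\E_\PP\big|\tr G(x+iy)-\cV\tr G(x+iy)\big|\,dx\le\frac{60\,\sigma^2}{q\,y^2}. \]
\end{proposition}

\subsection{The Proof of Proposition \ref{p.res}}

Write $z=x+iy$, $\eta=|y|$ and $G=G(z)$. By the spectral theorem, at each point of $\Omega$ and for any matrix $B$ not depending on $x$,
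\begin{equation}\label{e.ward}
\int_\R|GB|_2^2\,dx=\frac\pi\eta|B|_2^2.
\end{equation}

\emph{The residual.} We split left multiplication by $X$ into raising, lowering and degree-preserving parts. This is the splitting into creation, annihilation and conservation operators used in quantum probability \cite{HP84}. Since $\xi_a$ is centered, $E_a\xi_aE_a=0$ as an operator. Therefore
\[ X=\cR+\cR^*+\Big(A+\sum_a(1-E_a)\xi_a(1-E_a)\Big),\qquad \cR=\sum_a\xi_aE_a. \]
The operator in parentheses commutes with every $E_a$, and hence with $\cV$. Moreover,
\begin{equation}\label{e.raise}
\cR\phi_S=\sum_{a\notin S}\xi_a\phi_S,
\end{equation}
and the term $\xi_a\phi_S$ lies in the Hoeffding component indexed by $S\cup\{a\}$. So $\cR$ raises the degree of a component by exactly one, and $\cR^*$ lowers it by exactly one. Comparing components in $(X-z)G=I$, we find
\[ (X-z)\sum_{j\le k}G^{(j)}=I+\cR G^{(k)}-\cR^*G^{(k+1)}. \]
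Average over $k$ and multiply on the left by $G$. At every point of $\Omega$, this gives
\begin{equation}\label{e.resid}
\cV G-G=\frac1K\,G\,(\cR\psi-\cR^*\psi'),\qquad \psi=\sum_{k=K}^{2K-1}G^{(k)},\quad \psi'=\sum_{k=K+1}^{2K}G^{(k)}.
\end{equation}

To bound $\psi$ and $\psi'$, put $G^{[a]}=(X-\xi_a-z)^{-1}$. Then $G-G^{[a]}=-G\xi_aG^{[a]}$, so $|G-G^{[a]}|_2\le|G\xi_a|_2/\eta$. By \eqref{e.ES} and \eqref{e.ward}, $\int\sum_kk\|G^{(k)}\|^2\,dx\le\pi\sigma^2/\eta^3$. Hence
\begin{equation}\label{e.tail}
\int_\R\|\psi\|^2\,dx\le\frac{\pi\sigma^2}{K\eta^3},\qquad \int_\R\|\psi'\|^2\,dx\le\frac{\pi\sigma^2}{K\eta^3}.
\end{equation}

\emph{The lowering term.} Let $\Sigma=(\sum_a\E\xi_a^2)^{1/2}$, a deterministic matrix with $|\Sigma|_2=\sigma$. Suppose $\deg\phi\le2K-1$. By \eqref{e.raise}, each Hoeffding component of $\cR\phi$ is a sum of at most $2K$ terms $\xi_a\phi_S$. Since $\xi_a$ and $\phi_S$ are independent under $\QQ$ for $a\notin S$,
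\[ \|\cR\phi\|^2\le2K\sum_S\sum_{a\notin S}\|\xi_a\phi_S\|^2\le2K\sum_S\|\Sigma\phi_S\|^2=2K\|\Sigma\phi\|^2. \]
Thus $\Sigma\phi\mapsto\langle\psi',\cR\phi\rangle$ is a well-defined linear functional of norm at most $\sqrt{2K}\|\psi'\|$. Let $\varphi$ be its Riesz representative, which has degree at most $2K-1$ and depends linearly on $\psi'$. Since $\cR^*\psi'$ also has degree at most $2K-1$, we conclude that
\[ \cR^*\psi'=\Sigma\varphi,\qquad\|\varphi\|^2\le2K\|\psi'\|^2. \]
Now $|\tr(G\Sigma\varphi)|\le|G\Sigma|_2|\varphi|_2$. By Cauchy--Schwarz, \eqref{e.transfer}, \eqref{e.ward} and \eqref{e.tail},
\begin{equation}\label{e.lower}
\int_\R\E_\PP|\tr(G\,\cR^*\psi')|\,dx\le\Big(\frac{\pi\sigma^2}\eta\Big)^{1/2}\Big(\frac{2\pi\sigma^2}{\eta^3}\Big)^{1/2}=\frac{\sqrt2\,\pi\sigma^2}{\eta^2}.
\end{equation}

\emph{The raising term.} We have no bound on the operator norm of $\Sigma$, so the estimate for $\|\cR\phi\|$ does not help here. Instead we factor $\cR\psi$ using a random restriction. Let $J$ be an auxiliary random set containing each index independently with probability $p=1/(2K)$, and let $\mathbf E$ denote the average over $J$. Put
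\[ \xi_J=\sum_{a\in J}\xi_a,\qquad E_J=\prod_{a\in J}E_a,\qquad\widetilde\psi=\sum_S(1-p)^{-|S|}\psi_S. \]
The function $E_J\psi_S$ equals $\psi_S$ if $J\cap S=\emptyset$, and vanishes otherwise. The event $\{a\in J,\ J\cap S=\emptyset\}$ has probability $p(1-p)^{|S|}$ if $a\notin S$, and is empty if $a\in S$. So \eqref{e.raise} gives the pointwise identity
\[ \cR\psi=\frac1p\,\mathbf E\big[\xi_J\,E_J\widetilde\psi\,\big]. \]
Both factors have degree at most $2K-1$. By \eqref{e.transfer} and the inequality $(1-p)^{-(2K-1)}\le e$,
\[ \mathbf E\,\E_\PP|\xi_J|_2^2=p\sigma^2,\qquad \mathbf E\,\E_\PP|E_J\widetilde\psi|_2^2=\sum_S(1-p)^{-|S|}\|\psi_S\|^2\le e\|\psi\|^2. \]
We use $|\tr(G\xi_JE_J\widetilde\psi)|\le|G\xi_J|_2|E_J\widetilde\psi|_2$, followed by Cauchy--Schwarz, \eqref{e.ward} and \eqref{e.tail}. This yields
\begin{equation}\label{e.upper}
\int_\R\E_\PP|\tr(G\,\cR\psi)|\,dx\le\frac1p\Big(\frac{\pi p\sigma^2}\eta\Big)^{1/2}\Big(\frac{e\pi\sigma^2}{K\eta^3}\Big)^{1/2}=\frac{\sqrt{2e}\,\pi\sigma^2}{\eta^2}.
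\end{equation}

Finally, take traces in \eqref{e.resid} and insert \eqref{e.lower} and \eqref{e.upper}. Since $(\sqrt2+\sqrt{2e})\pi<12$ and $K\ge q/5$, the proposition follows. \qed

\subsection{The Proof of Theorem \ref{t.comp}}

Put $F=\tr f(X)$ and $\mathcal E(f)=\E_\PP|F-\cV F|$. By \eqref{e.transfer},
\[ \E_\PP\cV F=\E_\QQ F,\qquad\mathrm{Var}_\PP(\cV F)=\mathrm{Var}_\QQ(\cV F)\le\mathrm{Var}_\QQ(F). \]
Hence \eqref{e.comp1} and \eqref{e.comp2} hold with $\Delta=\mathcal E(f)$, and it remains to estimate this seminorm. It depends only on the values of $f$ on the finite set $\Lambda$ of eigenvalues that $X$ takes on $\Omega$.

Let $f\in C_b^3(\R)$. After multiplying by a cutoff equal to $1$ on $\Lambda$, we may assume that $f$ has compact support; this increases $\|f\|_{C^3}$ by at most a universal factor. We use the Helffer--Sj\"ostrand representation \cite[Section 2.2]{Da95}. Fix a smooth function $\theta$ supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$, and set
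\[ \widetilde f(x+iy)=\theta(y)\big(f(x)+iyf'(x)-\tfrac12y^2f''(x)\big). \]
Then $|\bar\partial\widetilde f|\le C\|f\|_{C^3}\,y^2\,\mathbf 1_{\{|y|\le1\}}$, and the Cauchy--Pompeiu formula gives
\[ F=\frac1\pi\iint\bar\partial\widetilde f(z)\,\tr G(z)\,dx\,dy. \]
The operator $\cV$ is linear and does not depend on $z$. So Proposition \ref{p.res} implies
\begin{equation}\label{e.C3}
\mathcal E(f)\le C\|f\|_{C^3}\,\sigma^2/q.
\end{equation}

Now let $\|f\|_{\Lip}\le1$. Let $f_r$ be the convolution of $f$ with a fixed smooth, compactly supported probability density, dilated by $r>0$. Then $\|f-f_r\|_\infty\le Cr$ and $\|f_r^{(j)}\|_\infty\le Cr^{1-j}$ for $1\le j\le3$. Hence $x\mapsto(f_r-f_{2r})(rx)$ has $C^3$ norm at most $Cr$. Applying \eqref{e.C3} to this function and the matrix $X/r$, we get
\[ \mathcal E(f_r-f_{2r})\le\frac{C\sigma^2}{qr}. \]

For any function $g$ we have $\mathcal E(g)\le2\max_\Lambda|g|$, by \eqref{e.transfer} and because $\cV$ is a contraction on $L^2(\QQ)$. In particular, $\mathcal E(f-f_r)\le Cr$. Also, $\mathcal E$ vanishes on affine functions, since $\cV$ fixes functions of degree at most $1$. On $\Lambda$, the function $f_r$ differs from an affine function by $O(1/r)$, so $\mathcal E(f_r)\to0$ as $r\to\infty$. Summing over dyadic scales,
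\[ \mathcal E(f)\le\mathcal E(f-f_r)+\sum_{j\ge0}\mathcal E(f_{2^jr}-f_{2^{j+1}r})\le Cr+\frac{C\sigma^2}{qr}. \]
If $\sigma=0$ there is nothing to prove. Otherwise, the choice $r=\sigma/\sqrt q$ gives $\mathcal E(f)\le C\sigma/\sqrt q$. \qed

\end{document}
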